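\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\cA}{\mathcal A}\newcommand{\hA}{\hat{\mathcal A}}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}\newcommand{\bT}{\mathbb T}
\newcommand{\ff}{\mathbf f}\newcommand{\pp}{\mathbf p}
\newcommand{\hh}{\mathbf h}\newcommand{\yy}{\mathbf y}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
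\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{Symbol based Analysis of the W-cycle and the V-cycle in Block Multigrid Methods for Saddle-Point Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multigrid method for saddle-point systems which applies a block triangular transformation on every level and smooths with damped point Jacobi. For blocks generated by matrix-valued symbols, Bolten, Donatelli, Ferrari and Furci proved that the two-grid iteration matrix has spectral radius less than one.

We prove a convergence theorem for any number of levels and any space dimension. Its hypotheses are stability, regularity and approximation conditions on the symbols of the finest level, and they are stronger than the two-grid ones. Under them the two-grid method with one Jacobi step converges uniformly on all levels. Moreover, the W-cycle with $\nu\ge\nu_0$ steps contracts in norm by $c/\sqrt\nu$, where $c$ and $\nu_0$ depend neither on the matrix size nor on the number of levels. The proof rests on a closed formula for the coarse Schur complements. It is algebraic, and it also covers the Q1-iso-Q2/Q1 Stokes system with no-slip conditions on a square.

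Two counterexamples delimit the theorem. The threshold $\nu_0$ cannot be removed. For the quasi-periodic Q1-iso-Q2/Q1 system with transformation parameter $2/3$, the spectral radius of the V-cycle is unbounded over the grids and the number of levels. This holds for all fixed numbers of smoothing steps and for all Jacobi parameters, common to all levels, outside a locally finite set.
\end{abstract}

\noindent\emph{Keywords:} multigrid methods, saddle-point systems, matrix-valued symbol, W-cycle, Stokes equation. \emph{MSC:} 65N55, 65F10, 15B05.

\section{Introduction}\label{sec:intro}

Multigrid methods for saddle-point systems usually rely on smoothers designed for the coupling between the two groups of unknowns. For several such smoothers the W-cycle is known to converge uniformly when enough steps are performed \cite{Verfurth,John}. Notay \cite{Notay16} proposed to transform the system by two block triangular matrices instead, after which point Jacobi is an adequate smoother, and he bounded the spectral radius of the resulting Two-Grid Method (TGM). Further two-grid analyses of this approach are given in \cite{Notay17,Bacq}.

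Bolten, Donatelli, Ferrari and Furci expressed Notay's conditions in terms of symbols, for scalar circulant blocks in \cite{scalar} and for multilevel block circulant ones in \cite{source}. They obtain a multilevel method by repeating the transformation on every level. For scalar symbols, \cite{scalar} proves level independency, that is, two-grid convergence on each level, and infers from it the robustness of the W-cycle. For matrix-valued symbols, the main theorem \cite[Theorem 5]{source} states that $\rho(\mathrm{TGM})<1$. The coarse symbols are not analysed there, and the optimality of the W-cycle and of the V-cycle is supported by experiments.

Two obstacles separate these results from a multilevel theorem. First, the coarse matrices are not discretizations of the original type, because each transformation changes the off-diagonal blocks and adds a term to the $(2,2)$ block. Second, the iteration matrices are not self-adjoint in an energy norm, so that two-grid spectral radii give no control of inexact coarse solves. In this paper we deal with both, and we prove the following.
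\begin{enumerate}
\item The coarse Schur complements are given by a closed formula containing the error matrix of a V-cycle for the $(1,1)$ block alone. Uniform convergence of that definite cycle therefore keeps the whole hierarchy stable (Lemmas \ref{lem:formula} and \ref{lem:stable}).
\item Under conditions (S1)--(S4) on the finest symbols, in any dimension, the one-step TGM converges in norm uniformly on all levels, and the W-cycle with $\nu\ge\nu_0$ Jacobi steps contracts by $c/\sqrt\nu$ (Theorem \ref{thm:main}). These conditions are stronger than those of \cite{source}, see Remark \ref{rem:compare}. The same conclusions hold for the Q1-iso-Q2/Q1 system with no-slip conditions on a square, whose blocks are not circulant (Proposition \ref{prop:stokes}).
\item Level independency alone does not imply convergence of the W-cycle: for suitable symbols and small Jacobi parameters it diverges on three levels (Proposition \ref{prop:threshold}).
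\item For the quasi-periodic Q1-iso-Q2/Q1 system, with the transformation parameter of \cite{source}, the V-cycle diverges on suitable grids with many levels. This holds for all fixed numbers of smoothing steps and any common Jacobi parameter outside a locally finite set (Theorem \ref{thm:V}).
\end{enumerate}

The convergence proof follows Hackbusch's splitting into a smoothing and an approximation property \cite{Hackbusch}, with a duality argument of the kind used for mixed problems in \cite{Verfurth}. Prolongations coupling pressure and velocity were used by Metsch \cite{Metsch} to pass stability from one level to the next. Divergent V-cycles for definite cell-centred schemes, due to a different mechanism, were recently exhibited by Wong \cite{Wong}. Other borrowed arguments are credited where they occur.

The paper is organized as follows. Subsections \ref{ssec:notation} and \ref{ssec:method} fix the notation and the algorithm. Section \ref{sec:W} contains the convergence theory, which Section \ref{sec:stokes} applies to the Stokes equation. The two counterexamples are in Section \ref{sec:limits}.

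\subsection{Notation and preliminary results}\label{ssec:notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_X=\|X^{1/2}x\|$ for $X\ge0$, with the same notation for induced matrix norms. We set $\Re X=(X+X^H)/2$. For numbers or Hermitian matrices, $X\lesssim Y$ means $X\le cY$ with $c$ independent of the size, of the level, of the number of levels and of the number of smoothing steps. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$.

For $\theta\in\mathbb R^d$, let $|\theta|$ be the distance from $2\pi\mathbb Z^d$ and let $\Omega(\theta)=\theta+\pi\{0,1\}^d$. Given $\varphi\in\mathbb R^d\setminus2\pi\mathbb Z^d$, define
\[
\Theta_n=\{(2\pi k+\varphi)/n:\ k\in\{0,\dots,n-1\}^d\},\qquad
e_\theta=n^{-d/2}\big(\E^{\iota\langle j,\theta\rangle}\big)_{j\in\{0,\dots,n-1\}^d}.
\]
The block circulant matrix with symbol $\ff$ is defined by $\mathcal C_n(\ff)(e_\theta\otimes v)=e_\theta\otimes\ff(\theta)v$ for $\theta\in\Theta_n$. The shift $\varphi$ corresponds to quasi-periodic boundary conditions. It keeps the zero of the symbols off the grid, as is also required in \cite[Theorem 5]{source}, and no constant will depend on it.

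For even $n$, the prolongation generated by $\pp$ is $P=\mathcal C_n(\pp)(K_n^T\otimes I)$, where $K_n$ selects the sites with even indices. It satisfies
\begin{equation}\label{eq:P}
P(e_{2\theta}\otimes v)=2^{-d/2}\sum_{\xi\in\Omega(\theta)}e_\xi\otimes\pp(\xi)v.
\end{equation}
Hence $P^H\mathcal C_n(\ff)P=\mathcal C_{n/2}(\cT_\pp\ff)$, with the order preserving map
\[
(\cT_\pp\ff)(2\theta)=2^{-d}\sum_{\xi\in\Omega(\theta)}\pp(\xi)^H\ff(\xi)\pp(\xi).
\]

\subsection{Multigrid methods for transformed saddle-point systems}\label{ssec:method}

We recall the three-step procedure of \cite{scalar,source}. Let
\[
\cA=\cA_0=\begin{bmatrix}A&B^H\\B&-C\end{bmatrix},\qquad A>0,\quad C\ge0,\quad S=C+BA^{-1}B^H>0.
\]
We call the two groups of unknowns velocity and pressure. The blocks and the Schur complement of the level $\ell$ matrix $\cA_\ell$, $0\le\ell\le L$, are denoted by $A_\ell,B_\ell,C_\ell,S_\ell$. Let $\cP_\ell=\diag(P_\ell,Q_\ell)$ be prolongations of full column rank, and let $\cJ=\diag(I,-I)$. For $\ell<L$ set $D_\ell=\diag(A_\ell)$ and
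\begin{equation}\label{eq:hier}
\begin{gathered}
\cU_\ell=\begin{bmatrix}I&-\alpha_\ell D_\ell^{-1}B_\ell^H\\0&I\end{bmatrix},\qquad
\hA_\ell=\cJ\cU_\ell^H\cA_\ell\cU_\ell=\begin{bmatrix}A_\ell&\hat B_\ell^H\\-\hat B_\ell&\hat C_\ell\end{bmatrix},\qquad
\cA_{\ell+1}=\cJ\cP_\ell^H\hA_\ell\cP_\ell,\\
\hat B_\ell=B_\ell(I-\alpha_\ell D_\ell^{-1}A_\ell),\quad
\hat C_\ell=C_\ell+B_\ell R_\ell B_\ell^H,\quad
R_\ell=2\alpha_\ell D_\ell^{-1}-\alpha_\ell^2D_\ell^{-1}A_\ell D_\ell^{-1}.
\end{gathered}
\end{equation}
Put $\hat D_\ell=\diag(\hat C_\ell)$, $\cD_\ell=\diag(D_\ell,\hat D_\ell)$, $\lambda_\ell=\lambda_{\max}(D_\ell^{-1}A_\ell)$ and
\[
\gamma_\ell=\max\big\{(\alpha_\ell(2-\alpha_\ell\lambda_\ell))^{-1},\ \lambda_{\max}(\hat D_\ell^{-1}S_\ell)\big\}.
\]
The parameters $\alpha_\ell$ and the Jacobi parameters $\omega_\ell$ are taken in the ranges of \cite{Notay16}, uniformly in $\ell$: for some $\varepsilon\in(0,1)$,
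\begin{equation}\label{eq:par}
\varepsilon\le\alpha_\ell\lambda_\ell\le2-\varepsilon,\qquad \varepsilon\le\omega_\ell\gamma_\ell\le2-\varepsilon.
\end{equation}
Then $R_\ell>0$, and by induction $\hat C_\ell>0$ and $S_{\ell+1}>0$, so that all the level matrices are invertible. The smoother and the coarse grid correction are
\[
\cV_\ell=I-\omega_\ell\cD_\ell^{-1}\hA_\ell,\qquad
\cK_\ell=I-\cP_\ell\cX_\ell,\qquad \cX_\ell=(\cP_\ell^H\hA_\ell\cP_\ell)^{-1}\cP_\ell^H\hA_\ell .
\]
With $\nu_1$ pre-smoothing steps, $\nu_2$ post-smoothing steps and $\kappa$ recursive calls, the iteration matrices are
\begin{equation}\label{eq:cycle}
\cM_\ell=\cV_\ell^{\nu_2}\big(\cK_\ell+\cP_\ell\,\cU_{\ell+1}\cM_{\ell+1}^\kappa\cU_{\ell+1}^{-1}\cX_\ell\big)\cV_\ell^{\nu_1},\qquad \cM_L=0,\quad\cU_L=I.
\end{equation}
The V-cycle has $\kappa=1$ and the W-cycle has $\kappa=2$. In this notation the conclusion of \cite[Theorem 5]{source} reads $\rho(\cV_0\cK_0)<1$.

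\section{W-cycle for saddle-point systems in the multilevel block setting}\label{sec:W}

We first work with general matrices, and we turn to the symbols in Subsection \ref{ssec:symbols}.

\subsection{Structure of the matrices at coarser levels}

Let $\bar P_\ell=P_0\cdots P_{\ell-1}$ and $\bar Q_\ell=Q_0\cdots Q_{\ell-1}$, so that $A_\ell=\bar P_\ell^HA\bar P_\ell$. Define
\[
W=A^{-1}B^H,\quad \Pi_\ell=\bar P_\ell A_\ell^{-1}\bar P_\ell^HA,\quad
T_\ell=\alpha_\ell\bar P_\ell D_\ell^{-1}\bar P_\ell^HA,\quad
E_\ell=(I-T_{\ell-1})\cdots(I-T_0).
\]
Here $\Pi_\ell$ is the $A$-orthogonal projector onto $\ran\bar P_\ell$, and $\|I-T_\ell\|_A\le1$ by \eqref{eq:par}. The matrix $(I-\Pi_\ell)E_\ell$ is the error matrix of a V-cycle for $A$ with one Jacobi pre-smoothing step and an exact solve on level $\ell$. Note that $\|Wp\|_A\le\|p\|_S$ and
\begin{equation}\label{eq:form}
x^H\cA x=\|u+Wp\|_A^2-\|p\|_S^2,\qquad x=(u,p).
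\end{equation}
Finally, let $\cI_\ell=(\cU_0\cP_0)\cdots(\cU_{\ell-1}\cP_{\ell-1})$. By \eqref{eq:hier} we have $\cA_\ell=\cI_\ell^H\cA\cI_\ell$, and $\cG_\ell=\cI_\ell\cA_\ell^{-1}\cI_\ell^H\cA$ is the Galerkin projector onto $\ran\cI_\ell$.

\begin{Lemma}\label{lem:formula}
For $0\le\ell\le L$ and $x=(v,q)$,
\begin{equation}\label{eq:closed}
\cI_\ell=\begin{bmatrix}\bar P_\ell&(E_\ell-I)W\bar Q_\ell\\0&\bar Q_\ell\end{bmatrix},\qquad
x^H\cA_\ell x=\|\bar P_\ell v+E_\ell W\bar Q_\ell q\|_A^2-\|\bar Q_\ell q\|_S^2,
\end{equation}
and
\begin{equation}\label{eq:schur}
q^HS_\ell q=\|\bar Q_\ell q\|_S^2-\|(I-\Pi_\ell)E_\ell W\bar Q_\ell q\|_A^2 .
\end{equation}
\end{Lemma}
\begin{proof}
The formula for $\cI_\ell$ is trivial for $\ell=0$. If it holds for $\ell$, then \eqref{eq:form} gives the second identity in \eqref{eq:closed}, whose mixed term shows that $B_\ell^H=\bar P_\ell^HAE_\ell W\bar Q_\ell$. The $(1,2)$ block of $\cI_\ell\cU_\ell$ is therefore $(-T_\ell E_\ell+E_\ell-I)W\bar Q_\ell=(E_{\ell+1}-I)W\bar Q_\ell$. Multiplication by $\cP_\ell$ completes the induction. Since $-q^HS_\ell q=\min_vx^H\cA_\ell x$, we obtain \eqref{eq:schur}.
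\end{proof}

We use the following hypotheses, for a fixed $\mu>1$ and with $G=C+BB^H$. They do not involve the coarse blocks $B_\ell$ and $C_\ell$.
\begin{itemize}
\item[(H1)] $\bar P_\ell^H\bar P_\ell\simeq I$, $\bar Q_\ell^H\bar Q_\ell\simeq I$ and $A_\ell\lesssim\mu^{-2\ell}I$ for $\ell\le L$, and $D_\ell\gtrsim\mu^{-2\ell}I$ for $\ell<L$.
\item[(H2)] $S\simeq I$ and $\|G^{1/2}S^{-1}BA^{-1}\|\lesssim1$.
\item[(H3)] $\min_v\|u-\bar P_\ell v\|_A\lesssim\mu^\ell\|Au\|$ and $\min_q\|p-\bar Q_\ell q\|\lesssim\mu^\ell\|p\|_G$ for all $u$, $p$ and $\ell\le L$.
\end{itemize}
From (H1) and \eqref{eq:par} we get $1\le\lambda_\ell\lesssim1$, $\alpha_\ell\simeq1$ and $R_\ell\simeq D_\ell^{-1}\simeq\mu^{2\ell}I$.

\begin{Lemma}\label{lem:stable}
Assume {\rm(H1)--(H3)} and \eqref{eq:par}. There is $\delta<1$, independent of the size and of $\ell$ and $L$, such that $\|(I-\Pi_\ell)E_\ell\|_A\le\delta$. Consequently
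\[
(1-\delta^2)\,\bar Q_\ell^HS\bar Q_\ell\le S_\ell\le\bar Q_\ell^HS\bar Q_\ell,\qquad S_\ell\simeq I .
\]
\end{Lemma}
\begin{proof}
The first claim is the classical V-cycle bound \cite{BraessHackbusch,McCormick}, and we include the argument. Given $w$, (H1) provides $f$ with $\bar P_j^Hf=\bar P_j^HAw$ and $\|f\|\lesssim\|\bar P_j^HAw\|$. Then $\Pi_jw=\Pi_jA^{-1}f$, and (H3) gives
\[
\|(\Pi_j-\Pi_{j+1})w\|_A\le\|(I-\Pi_{j+1})A^{-1}f\|_A\lesssim\mu^j\|\bar P_j^HAw\|.
\]
Let $w_j=E_jw$ and $r_j=\bar P_j^HAw_j$. Then $\|w_j\|_A^2-\|w_{j+1}\|_A^2=r_j^HR_jr_j\simeq\mu^{2j}\|r_j\|^2$, and $\bar P_j^HAw_{j+1}=(I-\alpha_jA_jD_j^{-1})r_j$ has norm $\lesssim\|r_j\|$. As $w_\ell-w_{j+1}\in\ran\bar P_{j+1}$,
\[
\|(I-\Pi_\ell)w_\ell\|_A^2=\sum_{j<\ell}\|(\Pi_j-\Pi_{j+1})w_{j+1}\|_A^2
\le c\big(\|w\|_A^2-\|w_\ell\|_A^2\big).
\]
Since $\|w_\ell\|_A\ge\|(I-\Pi_\ell)w_\ell\|_A$, we can take $\delta^2=c/(1+c)$. The remaining claims follow from \eqref{eq:schur}, (H1) and (H2).
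\end{proof}

\subsection{Smoothing and approximation properties}

Inequality \eqref{eq:re} below goes back to the analysis in \cite{Notay16}, and \eqref{eq:smooth} is a form of Reusken's lemma \cite{Reusken,Ecker}.

\begin{Lemma}\label{lem:smooth}
Under \eqref{eq:par},
\begin{equation}\label{eq:re}
\Re\hA_\ell^{-1}\ge\diag(R_\ell,S_\ell^{-1})\ge\gamma_\ell^{-1}\cD_\ell^{-1},
\end{equation}
and for every $\nu\ge1$
\begin{equation}\label{eq:smooth}
\|\cV_\ell\|_{\cD_\ell}\le1,\qquad
\|\hA_\ell\cV_\ell^\nu x\|_{\cD_\ell^{-1}}\le\frac{\gamma_\ell}{\varepsilon\sqrt\nu}\|x\|_{\cD_\ell}.
\end{equation}
\end{Lemma}
\begin{proof}
We omit the index $\ell$. The congruence by $\cU$ preserves the Schur complement, so block inversion gives $\Re\hA^{-1}=\diag((A+\hat B^H\hat C^{-1}\hat B)^{-1},S^{-1})$. From $\hat C\ge BRB^H$ we get $B^H\hat C^{-1}B\le R^{-1}$, and so
\[
A+\hat B^H\hat C^{-1}\hat B\le A+(I-\alpha AD^{-1})R^{-1}(I-\alpha D^{-1}A)=R^{-1}.
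\]
The equality is the identity $a+\frac{(1-\alpha a)^2}{\alpha(2-\alpha a)}=\frac1{\alpha(2-\alpha a)}$ for the eigenvalues $a$ of $D^{-1/2}AD^{-1/2}$. Together with the definition of $\gamma$, this proves \eqref{eq:re}.

Thus $K=\cD^{-1/2}\hA\cD^{-1/2}$ satisfies $\|Kx\|^2\le\gamma\Re x^HKx$, that is, $Y=I-2K/\gamma$ has norm at most one. With $t=\omega\gamma/2$ we have $I-\omega K=(1-t)I+tY$, which gives the first bound in \eqref{eq:smooth}. For $|w|=1$ we have $|1-t+tw|^2=1-t(1-t)|1-w|^2$. Von Neumann's inequality, $\|g(Y)\|\le\max_{|w|=1}|g(w)|$ for polynomials $g$, yields
\[
\|K(I-\omega K)^\nu\|\le\frac\gamma2\max_{s\ge0}s\,\E^{-t(1-t)\nu s^2/2}\le\frac{\gamma}{2\sqrt{t(1-t)\nu}}\le\frac\gamma{\varepsilon\sqrt\nu}.\qedhere
\]
\end{proof}

Let $\cN_\ell=\diag(\mu^{-2\ell}I,I)$. Lemma \ref{lem:stable} and (H1) give $\|C_\ell\|\lesssim1$ and $\|B_\ell\|\lesssim\mu^{-\ell}$, whence
\begin{equation}\label{eq:bounds}
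\|\cU_\ell^{\pm1}\|_{\cN_\ell}\lesssim1,\qquad
\|\hA_\ell x\|_{\cN_\ell^{-1}}\lesssim\|x\|_{\cN_\ell},\qquad
\|\cP_\ell x\|_{\cN_\ell}\simeq\|x\|_{\cN_{\ell+1}}.
\end{equation}

\begin{Lemma}\label{lem:approx}
Assume {\rm(H1)--(H3)} and \eqref{eq:par}. For $\ell<L$ and all $x$ and $q$,
\begin{equation}\label{eq:approx}
\|\cK_\ell x\|_{\cN_\ell}\lesssim\|\hA_\ell x\|_{\cN_\ell^{-1}},\qquad
\min_{q'}\|q-Q_\ell q'\|^2\lesssim q^H\hat C_\ell q .
\end{equation}
\end{Lemma}
\begin{proof}
On the finest level we use the norm $\tn{(u,p)}^2=\|u+Wp\|_A^2+\|p\|_S^2\simeq\|u\|_A^2+\|p\|^2$. By \eqref{eq:form}, $|\tilde x^H\cA x|\le\tn{\tilde x}\,\tn x$.

\emph{Step 1: $\tn{\cG_kx}\lesssim\tn x$.} Let $F=(I-\Pi_k)E_kW$. In the coordinates $(u+Wp,p)$, Lemma \ref{lem:formula} shows that $\ran\cI_k$ consists of the vectors $y=(v+Fp,p)$ with $v\in\ran\bar P_k$ and $p\in\ran\bar Q_k$. Here $v$ and $Fp$ are $A$-orthogonal. The vector $\tilde y=(v-Fp,-p)$ lies in the same space and has the same norm, and
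\[
\tilde y^H\cA y=\|v\|_A^2-\|Fp\|_A^2+\|p\|_S^2\ge\tfrac12(1-\delta^2)\tn y^2 .
\]
For $y=\cG_kx$ the left-hand side equals $\tilde y^H\cA x$, which proves the claim.

\emph{Step 2: two bounds for $E_k-I$.} By (H1), $\|T_jw\|\lesssim\mu^j\|w\|_A$ and $\|T_jw\|_A\lesssim\mu^j\|Aw\|$. The identities $E_k-I=-\sum_{j<k}T_jE_j$ and $E_{j+1}-I=(I-T_j)(E_j-I)-T_j$ give, respectively,
\begin{equation}\label{eq:E}
\|(E_k-I)w\|\lesssim\mu^k\|w\|_A,\qquad\|(E_k-I)w\|_A\lesssim\mu^k\|Aw\|.
\end{equation}

\emph{Step 3: if $\cA x=(f,g)$, then}
\begin{equation}\label{eq:cea}
\tn{(I-\cG_k)x}\lesssim\mu^k\|f\|+\|g\|.
\end{equation}
If $f=0$, then $\tn x=\|g\|_{S^{-1}}$ and Step 1 suffices. Let $g=0$ and $x=(u,p)$. Then $p=S^{-1}BA^{-1}f$, so (H2) gives $\|B^Hp\|\le\|p\|_G\lesssim\|f\|$, and hence $\|Au\|\lesssim\|f\|$. Choose $v$ and $q$ as in (H3). The velocity component of $x-\cI_k(v,q)$ is
\[
(u-\bar P_kv)+(E_k-I)W(p-\bar Q_kq)-(E_k-I)Wp.
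\]
Each term has $A$-norm $\lesssim\mu^k\|f\|$, the last one by \eqref{eq:E} and $AWp=B^Hp$. So $\tn{x-\cI_k(v,q)}\lesssim\mu^k\|f\|$, and Step 1 gives \eqref{eq:cea}.

\emph{Step 4: duality.} Given a level $\ell$ vector $r=(r_u,r_p)$, set
\[
f=\bar P_\ell(\bar P_\ell^H\bar P_\ell)^{-1}r_u,\qquad
g=\bar Q_\ell(\bar Q_\ell^H\bar Q_\ell)^{-1}r_p-W^H(E_\ell-I)^Hf,\qquad x=\cA^{-1}(f,g).
\]
Then $\cI_\ell^H\cA x=r$, and $\mu^\ell\|f\|+\|g\|\lesssim\|r\|_{\cN_\ell^{-1}}$ by the first bound in \eqref{eq:E}. Associate $\tilde x$ with $\tilde r$ in the same way, and let $Z=\cA_\ell^{-1}-\cU_\ell\cP_\ell\cA_{\ell+1}^{-1}(\cU_\ell\cP_\ell)^H$. The matrix $\cG_\ell-\cG_{\ell+1}$ is a projector and is self-adjoint for the form of $\cA$. Therefore
\[
\tilde r^HZr=\tilde x^H\cA(\cG_\ell-\cG_{\ell+1})x=\big((\cG_\ell-\cG_{\ell+1})\tilde x\big)^H\cA(\cG_\ell-\cG_{\ell+1})x .
\]
By \eqref{eq:cea} with $k=\ell$ and $k=\ell+1$, we conclude that $\|Zr\|_{\cN_\ell}\lesssim\|r\|_{\cN_\ell^{-1}}$. Since $\cK_\ell=\cU_\ell^{-1}Z\cU_\ell^{-H}\cJ\hA_\ell$, the first bound in \eqref{eq:approx} follows from \eqref{eq:bounds}.

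Finally, \eqref{eq:re} and Lemma \ref{lem:stable} give $\Re\hA_\ell^{-1}\gtrsim\cN_\ell^{-1}$, that is, $\|\hA_\ell x\|^2_{\cN_\ell^{-1}}\lesssim\Re x^H\hA_\ell x$. For $x=(0,q)$ the right-hand side is $q^H\hat C_\ell q$, and the pressure component of $\cK_\ell x$ has the form $q-Q_\ell q'$. This proves the second bound.
\end{proof}

\subsection{An algebraic convergence result}

The smoother divides by the diagonal of $\hat C_\ell$, so we need one more hypothesis.
\begin{itemize}
\item[(H4)] $\hat D_\ell\gtrsim I$ for $\ell<L$.
\end{itemize}
By \eqref{eq:approx}, it follows from (H1)--(H3) whenever the coordinate vectors have distance $\gtrsim1$ from $\ran Q_\ell$.

\begin{Theorem}\label{thm:alg}
Assume {\rm(H1)--(H4)} and \eqref{eq:par}. There are $c$, $\nu_0$ and $\varrho\in(0,1)$, depending only on $\mu$, $\varepsilon$ and the constants in the hypotheses, such that the following hold for all $\ell<L$ and $k\ge1$.
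\begin{enumerate}
\item[(i)] The TGM with one Jacobi step satisfies $\|(\cV_\ell\cK_\ell)^k\|_{\cD_\ell}\le c\varrho^k$.
\item[(ii)] The W-cycle satisfies
\[
\|\cM_\ell\|_{\cD_\ell}\le\frac c{\sqrt{\nu_1}}\le\frac12\quad\text{if }\nu_1\ge\nu_0,\qquad
\|\hA_\ell\cM_\ell\hA_\ell^{-1}\|_{\cD_\ell^{-1}}\le\frac c{\sqrt{\nu_2}}\le\frac12\quad\text{if }\nu_2\ge\nu_0.
\]
\item[(iii)] If the W-cycle uses a single post-smoothing step on level $0$ and $\nu_1\ge\nu_0$ pre-smoothing steps on the other levels, then $\|\cM_0^k\|_{\cD_0}\le c(\varrho+c/\nu_1)^k$.
\end{enumerate}
Moreover $\cD_0\simeq I$, so that on the finest level the norms are uniformly equivalent to the Euclidean one.
\end{Theorem}
\begin{proof}
Since $\hat C_\ell\le S_\ell\simeq I$, (H4) gives $\cD_\ell\simeq\cN_\ell$ and $\gamma_\ell\simeq1$. By \eqref{eq:bounds} and \eqref{eq:approx} we have $\|\cK_\ell\|_{\cD_\ell}\lesssim1$, and then $\|\cX_\ell x\|_{\cN_{\ell+1}}\simeq\|(I-\cK_\ell)x\|_{\cN_\ell}\lesssim\|x\|_{\cN_\ell}$.

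(i) We work on the complement of the coarse space, as in the nonsymmetric two-grid theory of \cite{Notay10}, and we omit $\ell$. Let $\mathcal O$ be the $\cD$-orthogonal projector with kernel $\ran\cP$. Put $y=\cK x$ and $s=\cD^{-1}\hA y$. Then $\mathcal Oy=\mathcal Ox$, and $\mathcal Os=s$ because $\cP^H\hA y=0$. By \eqref{eq:re},
\[
\|\mathcal O\cV y\|_\cD^2=\|\mathcal Ox\|_\cD^2-2\omega\Re y^H\hA y+\omega^2\|s\|_\cD^2\le\|\mathcal Ox\|_\cD^2-(\varepsilon/\gamma)^2\|s\|_\cD^2 .
\]
Moreover $\|\mathcal Ox\|_\cD\le\|y\|_\cD=\|\cK y\|_\cD\lesssim\|s\|_\cD$ by \eqref{eq:approx}. Hence $\|\mathcal O\cV\cK x\|_\cD\le\varrho\|\mathcal Ox\|_\cD$ with a uniform $\varrho\in(0,1)$. As $\cV\cK=\cV\cK\mathcal O$ is uniformly bounded, (i) follows.

(ii) Inserting \eqref{eq:smooth}, \eqref{eq:bounds} and \eqref{eq:approx} in \eqref{eq:cycle}, we find
\[
\|\cM_\ell\|_{\cD_\ell}\le c_1\nu_1^{-1/2}+c_2\|\cM_{\ell+1}\|_{\cD_{\ell+1}}^2,
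\]
where the last term is absent for $\ell=L-1$. If $\sqrt{\nu_1}\ge4c_1c_2$, downward induction gives $\|\cM_\ell\|_{\cD_\ell}\le2c_1\nu_1^{-1/2}$.

For the second bound, let $\mathcal H_\ell=\cU_\ell^H\cA_\ell\cU_\ell$. The matrices $\mathcal H_\ell\cV_\ell$ and $\mathcal H_\ell\cK_\ell$ are Hermitian, and $\cU_{\ell+1}^{-1}\cX_\ell=\mathcal H_{\ell+1}^{-1}(\cP_\ell\cU_{\ell+1})^H\mathcal H_\ell$. By induction, $\mathcal H_\ell\cM_\ell\mathcal H_\ell^{-1}$ is the conjugate transpose of the iteration matrix with $\nu_1$ and $\nu_2$ exchanged. Since $\mathcal H_\ell=\cJ\hA_\ell$, the second bound follows from the first.

(iii) Here $\cM_0=\cV_0\cK_0+\mathcal R$, with $\|\mathcal R\|_{\cD_0}\lesssim1/\nu_1$ by (ii). By (i), $\sup_{k\ge0}\varrho^{-k}\|(\cV_0\cK_0)^kx\|_{\cD_0}$ is a norm uniformly equivalent to $\|x\|_{\cD_0}$. In this norm $\cM_0$ is bounded by $\varrho+c/\nu_1$.
\end{proof}

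\subsection{Convergence conditions in terms of the symbols}\label{ssec:symbols}

Let $n=2^Ln_L$ and $n_\ell=2^{-\ell}n$. Consider $A=\mathcal C_n(\ff_A)$, $B=\mathcal C_n(\ff_B)$ and $C=\mathcal C_n(\ff_C)$, and let $P_\ell$ and $Q_\ell$ be generated by $\pp_A$ and $\pp_C$. These five symbols are $d$-variate matrix-valued trigonometric polynomials, with block size $s_a$ for the velocity and $s_c$ for the pressure. Put
\[
\ff_S=\ff_C+\ff_B\ff_A^{-1}\ff_B^H,\qquad\ff_G=\ff_C+\ff_B\ff_B^H.
\]
The next definition is a condition of Strang--Fix type.

\begin{Definition}\label{def:order}
Let $\hh\ge0$ be continuous. The pair $(\hh,\pp)$ has \emph{order} $k$ if there is a matrix function $\yy$, continuous near $0$, such that the columns of $\yy(0)$ form a basis of $\ker\hh(0)$ and, as $\theta\to0$,
\[
\hh(\theta)\yy(\theta)=O(|\theta|^k),\qquad
\pp(\theta+\pi\eta)\yy(2\theta)=2^{d/2}\delta_{\eta,0}\,\yy(\theta)+O(|\theta|^k),\quad\eta\in\{0,1\}^d .
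\]
\end{Definition}

We can now state the main result.

\begin{Theorem}\label{thm:main}
Let $d,m\ge1$, and suppose that
\begin{itemize}
\item[\rm(S1)] $\ff_A(\theta)\gtrsim|\theta|^{2m}I$, $\ff_C(\theta)\ge0$ and $\ff_S(\theta)\simeq I$, uniformly for $|\theta|\ne0$;
\item[\rm(S2)] $\ff_G^{1/2}\ff_S^{-1}\ff_B\ff_A^{-1}$ is bounded;
\item[\rm(S3)] there are Hermitian trigonometric polynomials $\mathbf g_A>0$, $\mathbf g_C>0$ and $\mathbf k\ge\ff_A$ with
\[
\cT_{\pp_A}\mathbf g_A=\mathbf g_A,\qquad\cT_{\pp_C}\mathbf g_C=\mathbf g_C,\qquad\cT_{\pp_A}\mathbf k\le4^{-m}\mathbf k;
\]
\item[\rm(S4)] $(\ff_A,\pp_A)$ has order $2m$ and $(\ff_G^{1/2},\pp_C)$ has order $m$.
\end{itemize}
If the parameters satisfy \eqref{eq:par}, then all the conclusions of Theorem \ref{thm:alg} hold, with $c$, $\nu_0$ and $\varrho$ depending only on the five symbols and on $\varepsilon$. In particular, the W-cycle with at least $\nu_0$ pre-smoothing or post-smoothing steps converges at a rate independent of $n$, $L$ and $\varphi$.
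\end{Theorem}
\begin{proof}
We verify (H1)--(H4) with $\mu=2^m$. Hypothesis (H2) is immediate from (S1) and (S2).

(H1). As $\cT_\pp$ preserves order, (S3) gives $\cT_{\pp_A}^\ell I\simeq I$, $\cT_{\pp_C}^\ell I\simeq I$ and $\ff_{A_\ell}=\cT_{\pp_A}^\ell\ff_A\le\mu^{-2\ell}\mathbf k$. The value $\ff_{A_\ell}(\theta)$ involves $\ff_A$ only at points $\xi$ with $2^\ell\xi\equiv\theta$, and these satisfy $|\xi|\ge2^{-\ell}|\theta|$. Thus
\begin{equation}\label{eq:lower}
\ff_{A_\ell}(\theta)\gtrsim\mu^{-2\ell}|\theta|^{2m}I .
\end{equation}
A diagonal entry of a circulant matrix is the mean over the grid of a diagonal entry of its symbol. For $\ell<L$ the size $n_\ell$ is even, so at least half of the grid points have $|\theta|\ge\pi/2$. Hence $D_\ell\gtrsim\mu^{-2\ell}I$.

(H3). Let $(\hh,\pp,k)$ be $(\ff_A,\pp_A,2m)$ or $(\ff_G^{1/2},\pp_C,m)$. In this part of the proof $P_j$ denotes the prolongation generated by $\pp$. In both cases $\hh\gtrsim|\theta|^kI$, because $I\lesssim\ff_S\lesssim|\theta|^{-2m}\ff_G$. Let $u=\sum_\theta e_\theta\otimes v_\theta$ and $r=\|\mathcal C_n(\hh)u\|$. Fix a small $t_0\in(0,\pi)$, and call $\theta$ low if $2^\ell|\theta|\le t_0$. The part of $u$ with the other frequencies has $A$-norm $\lesssim\mu^\ell r$ in the first case and Euclidean norm $\lesssim\mu^\ell r$ in the second, so it can be discarded.

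For low $\theta$, represented near $0$, write $v_\theta=\yy(\theta)a_\theta+v'_\theta$ with $v'_\theta\perp\ker\hh(0)$. By continuity, $\|a_\theta\|\lesssim\|v_\theta\|$ and $\|v_\theta'\|\lesssim\|\hh(\theta)v'_\theta\|$. With Definition \ref{def:order} and $\hh\gtrsim|\theta|^kI$, this gives
\[
|\theta|^k\|a_\theta\|+\|v'_\theta\|\lesssim\|\hh(\theta)v_\theta\|.
\]
The contribution of the $v'_\theta$ has norm $\lesssim r$ and can be discarded as well. On level $j\le\ell$ define $u_j=\sum_{\theta\text{ low}}e_{2^j\theta}\otimes\yy(2^j\theta)a_\theta$. For $j<\ell$ the sets $\Omega(2^j\theta)$ with $\theta$ low are disjoint. So \eqref{eq:P} and Definition \ref{def:order} give $\|u_j-P_ju_{j+1}\|\lesssim2^{kj}r$. Now
\[
u_0-\bar P_\ell u_\ell=\sum_{j<\ell}\bar P_j(u_j-P_ju_{j+1}).
\]
By (H1), the $j$th term has $A$-norm $\lesssim\mu^{-j}\mu^{2j}r$ in the first case and Euclidean norm $\lesssim\mu^jr$ in the second. Summation proves (H3).

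(H4). By \eqref{eq:lower}, the symbol of $R_\ell$ is $\gtrsim\mu^{2\ell}I\gtrsim|\theta|^{2m}\ff_{A_\ell}^{-1}$ at the grid points. Hence $\ff_{\hat C_\ell}\gtrsim|\theta|^{2m}\ff_{S_\ell}\gtrsim|\theta|^{2m}I$ there, by Lemma \ref{lem:stable}. We conclude by taking the mean over the grid.
\end{proof}

\begin{Remark}\label{rem:compare}
Compared with \cite[Theorem 5]{source}, we add the inf-sup condition $\ff_S\gtrsim I$, the regularity condition (S2) and the stability condition (S3). We also require order $2m$ for the velocity prolongation, as is customary for the V-cycle in the definite case \cite{ADS}. On the other hand, the kernels at $\theta=0$ may have any dimension.

Condition (S2) follows from the others if $s_c=1$ and $\ff_G(0)=0$, since then $\ff_G^{1/2}\lesssim|\theta|^m$ and $\|\ff_B\ff_A^{-1}\|\le\|\ff_B\ff_A^{-1/2}\|\,\|\ff_A^{-1/2}\|\lesssim|\theta|^{-m}$. The normalization of $\pp_A$ and $\pp_C$ in (S3) is harmless, because the method is invariant under positive diagonal scalings of the unknowns on each level.
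\end{Remark}

\begin{Remark}\label{rem:cost}
The degrees of the coarse symbols stay bounded \cite{scalar,source}. Indeed, successively for $A_\ell$, $B_\ell$ and $C_\ell$, they obey a recursion $\deg_{\ell+1}\le(\deg_\ell+c)/2$. For $d\ge2$ and bounded $n_L$, a W-cycle therefore costs $O((\nu_1+\nu_2)n^d)$ operations.
\end{Remark}

\section{Saddle-point matrices from the Stokes equation}\label{sec:stokes}

We consider the Q1-iso-Q2/Q1 element of \cite{source} on $(0,1)^2$. On level $\ell$, velocities are continuous and bilinear on a mesh of width $h_\ell=1/(2n_\ell)$, and pressures are continuous and bilinear on a mesh of width $2h_\ell$. The prolongations are the inclusions, that is, bilinear interpolation. Let
\[
a(u,v)=\int\nabla u:\nabla\bar v,\qquad b(u,q)=\int\bar q\operatorname{div}u.
\]
We use the nodal bases divided by $h_\ell$, so that Euclidean and $L^2$ norms are equivalent on each level. The matrices $A$ and $B$ represent $h_0^2a$ and $h_0b$, which amounts to a scaling of the velocity. We treat two problems:
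\begin{itemize}
\item the \emph{quasi-periodic problem}, with $C=0$;
\item the \emph{no-slip problem}, where velocities vanish on the boundary and $C$ represents $(\int p)(\int\bar q)$. This rank one term only fixes the mean of the pressure.
\end{itemize}

\begin{Proposition}\label{prop:stokes}
The quasi-periodic problem satisfies {\rm(S1)--(S4)} with $m=1$. The no-slip problem satisfies {\rm(H1)--(H4)} with $\mu=2$. Hence, under \eqref{eq:par}, the conclusions of Theorem \ref{thm:alg} hold for both.
\end{Proposition}
\begin{proof}
We first recall why, in both cases,
\begin{equation}\label{eq:BP}
\|B^Hp\|\simeq h_0\|\nabla p\|_{L^2},\qquad S\simeq I .
\end{equation}
The first relation is the inequality of Bercovier and Pironneau \cite{BP}. In one variable, the $L^2$ projection onto the velocity space is bounded below on the functions which are constant on pressure cells, as we see by testing with the midpoint hat functions. It is also bounded below on pressures $q$, since setting the two boundary values to zero on the velocity mesh changes $q$ by at most $\sqrt{2/3}\,\|q\|_{L^2}$. Taking tensor products, the projection of $\nabla p$ has norm $\simeq\|\nabla p\|_{L^2}$, and integration by parts gives the claim.

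The second relation follows by Verf\"urth's argument \cite{VerfurthTrick}. The continuous inf-sup condition and quasi-interpolation give $\|Wp\|_A\ge c\|p\|_{L^2}-c'h_0\|\nabla p\|_{L^2}$, for $p$ of mean zero in the no-slip case. We add a multiple of $\|Wp\|_A\gtrsim\|B^Hp\|\simeq h_0\|\nabla p\|_{L^2}$. Constant pressures are controlled by $C$, and the upper bound is the continuity of $b$.

\emph{Quasi-periodic problem.} Here $s_a=8$ and $s_c=1$. By \cite[Proposition 1]{source}, the smallest eigenvalue of $\ff_A$ on $[-\pi,\pi]^2$ is
\[
3-\tfrac13\big(1+2\cos\tfrac{\theta_1}2\big)\big(1+2\cos\tfrac{\theta_2}2\big)\simeq|\theta|^2,
\]
and at $\theta=0$ the kernel consists of the constant velocities. With \eqref{eq:BP} this gives (S1). Since $\ff_B(0)=0$, we have $\ff_G^{1/2}\lesssim|\theta|$, and (S2) follows as in Remark \ref{rem:compare}. In (S3) we take the symbols of the two mass matrices and $\mathbf k=\ff_A$. The three relations then hold with equality because the spaces are nested. In (S4) we take $\yy=1$ for the pressure. For each velocity component we take the values of $\E^{\iota\langle\theta,x\rangle}$ at the four nodes of a unit pressure cell, which form an eigenvector for the eigenvalue above. The conditions on $\pp_A$ and $\pp_C$ hold because bilinear interpolation reproduces this exponential up to $O(|\theta|^2)$.

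\emph{No-slip problem.} (H1) follows from the norm equivalence, the inverse inequality and $D_\ell=\frac834^{-\ell}I$. The pressure part of (H3) follows from $\min_q\|p-q\|_{L^2}\lesssim h_\ell\|\nabla p\|_{L^2}$ and \eqref{eq:BP}. Given a discrete velocity $u$, let the discrete velocity $f$ satisfy $(f,v)_{L^2}=a(u,v)$ for all discrete $v$. Then $\|Au\|\simeq h_0^2\|f\|_{L^2}$. By $H^2$ regularity of the Dirichlet Laplacian, $u$ has $H^1$ distance $\lesssim h_\ell\|f\|_{L^2}$ from level $\ell$. This is the velocity part of (H3).

For (H2), let $F$ represent $h_0(f,\cdot)_{L^2}$ for a discrete velocity $f$. Then $p=S^{-1}BA^{-1}F$ has mean zero and is, up to sign, the discrete Stokes pressure for the force $f$. On a convex polygon the exact solution is bounded in $H^2\times H^1$ by $c\|f\|_{L^2}$ \cite{KO}. By stability, the $L^2$ error of $p$ is $\lesssim h_0\|f\|_{L^2}$. Comparing with a quasi-interpolant of the exact pressure and using the inverse inequality, we get $\|\nabla p\|_{L^2}\lesssim\|f\|_{L^2}$. Thus $\|p\|_G=\|B^Hp\|\lesssim\|F\|$.

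Finally, each pressure node belongs to a horizontal triple of nodes on which all vectors of $\ran Q_\ell$ have zero second difference. So every coordinate vector has distance at least $1/\sqrt6$ from $\ran Q_\ell$, and (H4) follows from \eqref{eq:approx}.
\end{proof}

\section{Limits of the extension to MGM}\label{sec:limits}

We now show that the two restrictions in Theorem \ref{thm:alg}(ii), on the number of steps and on the type of cycle, cannot be dropped. It is convenient to write all the operations on the finest level. Let
\begin{equation}\label{eq:product}
\cS_\ell=I-\omega_\ell\,\cI_\ell\cU_\ell\cD_\ell^{-1}\cJ(\cI_\ell\cU_\ell)^H\cA,\qquad
\cE_L=I-\cG_L,\qquad\cE_\ell=\cS_\ell^{\nu_2}\cE_{\ell+1}^\kappa\cS_\ell^{\nu_1}.
\end{equation}
Then $\cA\cS_\ell$ is Hermitian and $\cS_\ell\cI_\ell\cU_\ell=\cI_\ell\cU_\ell\cV_\ell$. By downward induction, $\cE_\ell$ is the identity on $\ker\cG_\ell$ and $\cE_\ell\cI_\ell\cU_\ell=\cI_\ell\cU_\ell\cM_\ell$. In particular $\cE_0$ is similar to $\cM_0$.

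Throughout this section $\omega_\ell=\omega$ and $\nu=\nu_1+\nu_2\ge1$. In both examples $\gamma_\ell\simeq1$, so every sufficiently small $\omega>0$ satisfies \eqref{eq:par} for some $\varepsilon$.

\subsection{The number of smoothing steps}

\begin{Proposition}\label{prop:threshold}
There are scalar univariate symbols satisfying {\rm(S1)--(S4)}, and a grid with $L=2$, with the following property. For $\alpha_\ell=1/2$ and any $\nu_1,\nu_2$ with $\nu\ge1$, the W-cycle has $\rho(\cM_0)>1$ for all sufficiently small $\omega>0$, although the one-step TGM converges on every level.
\end{Proposition}
\begin{proof}
Take
\[
f_A=2-2\cos\theta,\quad f_B=\chi(4\theta)(1-\E^{\iota\theta}),\quad f_C=0,\quad p_A=p_C=\frac{1+\cos\theta}{\sqrt2},
\]
where $\chi(t)=3^{-k}(2+\cos(t-\theta_*))^k$. Then $f_S=\chi(4\theta)^2$, and (S1)--(S4) hold with $m=1$, $\mathbf g_A=\mathbf g_C=2+\cos\theta$, $\mathbf k=f_A$ and $\yy=1$. Theorem \ref{thm:main} gives the claim on the TGM.

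We mark with a superscript $0$ the symbols for $\chi=1$. For $\ell=0,1$ we have $f_{B_\ell}=\chi(2^{2-\ell}\theta)f^0_{B_\ell}$ and $f_{\hat C_\ell}=\chi(2^{2-\ell}\theta)^2f^0_{\hat C_\ell}$. Since $f^0_{B_1}(2\theta)=-\iota\theta+O(\theta^2)$ is not identically zero, we can choose $\theta_*\notin\pi\mathbb Q$ such that $f^0_{B_1}$ does not vanish at $\theta_*/2$ and $\theta_*/2+\pi$. Given $k$, take $n$ so large that the diagonal entries are the zeroth Fourier coefficients, and take $\varphi=n_2\theta_*$. As $k\to\infty$, $\chi^2$ concentrates at $\theta_*$. Hence $\varsigma_k=\int_0^{2\pi}\chi^2\to0$ and $\hat D_\ell=\varsigma_k(c_\ell+o(1))I$ with $c_\ell>0$.

Restrict all matrices to the eight-dimensional invariant subspace of the frequencies with $4\theta\equiv\theta_*$. There $\chi=1$, so only the $\hat D_\ell$ depend on $k$. At $\omega=0$, $\cE_0$ is the projector $\cE_2=I-\cG_2$. First order perturbation of its semisimple eigenvalue $1$ gives the eigenvalues $1+\nu\omega\lambda+o(\omega)$, where $\lambda$ runs over the eigenvalues on $\ran\cE_2$ of
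\[
\cE_2H_k\cA\cE_2,\qquad H_k=-\sum_{\ell=0}^12^\ell\,\cI_\ell\cU_\ell\cD_\ell^{-1}\cJ(\cI_\ell\cU_\ell)^H .
\]
It suffices to find $k$ and such a $\lambda$ with positive real part.

Let $Z_\ell$ be the second block column of $\cI_\ell\cU_\ell$. Then $\varsigma_kH_k\to H=\sum_\ell2^\ell c_\ell^{-1}Z_\ell Z_\ell^H\ge0$. The range of $H$ contains $Z_0Q_0q=\cI_1(0,q)$ and $Z_1q=\cI_1(-\frac12D_1^{-1}B_1^Hq,q)$ for every $q$. As the restriction of $B_1$ is invertible, $\ran H\supset\ran\cI_1$. The form of $\cA$ has two positive directions on $\ran\cI_1$ and only one on $\ran\cI_2$. So there is $x\in\ran H$ with $\cE_2x=x$ and $x^H\cA x>0$. Thus the Hermitian matrix $H^{1/2}\cA\cE_2H^{1/2}$ has a positive eigenvalue, which is also an eigenvalue of $\cE_2H\cA\cE_2$. By continuity of the eigenvalues, any large $k$ has the required property.
\end{proof}

\subsection{The V-cycle}

We return to the quasi-periodic Stokes problem and fix $\alpha_\ell=2/3$, as in \cite{source}. The reason for the failure of the V-cycle is the following. On a smooth error, every level adds about the same multiple of $\operatorname{div}u$ to the pressure and leaves $u$ almost unchanged, so these corrections accumulate. To turn this into a bound for the spectral radius, we evaluate the cycle at a complex frequency where the coarsest matrix is singular.

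\begin{Lemma}\label{lem:stencil}
Let $y_\ell$ be the vector of the stencil entries of $2^\ell B_\ell$, of their pairwise products, and of the stencil entries of $C_\ell$. Then $y_{\ell+1}=\Lambda y_\ell$ for a fixed matrix $\Lambda$, and $y_\ell$ has a limit $y_\infty$. There is an absolute constant $n_*$ such that $\hat D_\ell=\hat c_\ell I$ for $n_\ell\ge n_*$, where $\hat c_\ell$ is a fixed linear function of $y_\ell$ with limit $\hat c_\infty>0$.
\end{Lemma}
\begin{proof}
The stencils are real and have bounded width by Remark \ref{rem:cost}. Let $n_*$ exceed twice this width. The stencil of $4^\ell A_\ell$ does not depend on $\ell$, so \eqref{eq:hier} gives the linear relations.

To prove convergence, fix $n_\ell=n_*$. The level $\ell$ spaces are then fixed, and the finest mesh is refined as $\ell$ grows. We read \eqref{eq:closed} as an identity for functions, with the unscaled forms $a$ and $b$. For a level $\ell$ pressure $q$, the function $Wq$ is the Ritz projection of a fixed $H^1$ function, so it converges in $H^1$. Also $E_\ell=(I-T^{(1)})\cdots(I-T^{(\ell)})$, where $T^{(k)}w=\frac14\sum_ia(w,\phi_i)\phi_i$ and the $\phi_i$ are the nodal functions of the $k$th refinement. Each factor is a contraction for $a$ on the whole quasi-periodic space $H^1$. For smooth $w$,
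\[
|(E_\ell-E_{\ell-1})w|_{H^1}\le|T^{(\ell)}w|_{H^1}\lesssim2^{-\ell}\|\Delta w\|_{L^2}.
\]
By density $E_\ell$ converges strongly. Hence the quadratic form in \eqref{eq:closed} converges, and so does $y_\ell$. Finally $\hat c_\infty>0$ by (H4).
\end{proof}

The next lemma allows us to pass from small $\omega$ to almost all $\omega$. Its proof uses Carleman linearization.

\begin{Lemma}\label{lem:cont}
Let $y_\ell=\Lambda^\ell y_0$ converge to $y_\infty$. Let the matrix $\bT(\omega,y)$ be polynomial in $\omega$, and let its coefficients and the row vector $\lambda(y)$ be holomorphic near $y_\infty$. For $\ell\ge\ell_0$, with $\ell_0$ large, suppose that $\Gamma_{\ell+1}=\bT(\omega,y_\ell)\Gamma_\ell$, where $\Gamma_{\ell_0}$ is polynomial in $\omega$, and put $\tau_\ell(\omega)=\lambda(y_\ell)\Gamma_\ell$. If $\tau_\ell(\omega)/\ell$ has a finite nonzero limit for all $\omega$ in some open interval, then every bounded set contains only finitely many $\omega$ with $\tau_\ell(\omega)=o(\ell)$.
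\end{Lemma}
\begin{proof}
The vectors $\tilde y_\ell=y_\ell-y_\infty$ satisfy $\tilde y_{\ell+1}=\Lambda\tilde y_\ell$ and tend to zero, so they decay geometrically. Fix a large $R$. For $|\omega|\le R$ the sequence $\Gamma_\ell$ grows at most geometrically. So there is $J$ with $\|\Gamma_\ell\|\,\|\tilde y_\ell\|^{J+1}=O(2^{-\ell})$, uniformly in $\omega$. Put $X_\ell=(\Gamma_\ell\otimes\tilde y_\ell^{\otimes j})_{j=0}^J$. Taylor expansion in $y$ gives
\[
X_{\ell+1}=M(\omega)X_\ell+O(2^{-\ell}),\qquad\tau_\ell=\lambda_*X_\ell+O(2^{-\ell}),
\]
where $\lambda_*$ is a fixed row vector, and $M$ and the remainders are polynomial in $\omega$. Hence, for small $w$,
\[
\sum_{\ell\ge\ell_0}\tau_\ell(\omega)w^\ell=\frac{g(w,\omega)}{\det(I-wM(\omega))},
\]
with $g$ holomorphic for $|w|<2$ and $|\omega|<R$. Write the denominator as $(1-w)^k\psi(w,\omega)$ with $\psi(1,\cdot)\not\equiv0$. Outside the finitely many zeros of $\psi(1,\cdot)$, the coefficient of $(1-w)^{-2}$ in the Laurent expansion at $w=1$ is given by a meromorphic function $\vartheta$ on $|\omega|<R$. If $\tau_\ell(\omega)/\ell$ has a finite limit at such a point, then letting $w\uparrow1$ shows that this limit is $\vartheta(\omega)$. So $\vartheta\not\equiv0$, and $\vartheta$ has finitely many zeros in $|\omega|\le R/2$.
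\end{proof}

\begin{Theorem}\label{thm:V}
Consider the V-cycle for the quasi-periodic Q1-iso-Q2/Q1 problem with $\alpha_\ell=2/3$, $\omega_\ell=\omega$, and fixed $\nu_1,\nu_2$ with $\nu\ge1$. For all $\omega>0$, with at most finitely many exceptions in each bounded interval, there are $c>0$ and infinitely many $L$ with the following property. There is a nonempty open interval $I_L\subset(0,2\pi)$ such that
\[
\rho(\cM_0)\ge cL\qquad\text{whenever }n_L\ge n_*\text{ and }\Theta_{n_L}\text{ meets }I_L\times\{0\}\text{ modulo }2\pi.
\]
The last condition holds for any $n_L$ with a suitable $\varphi$, and for any $\varphi=(\varphi_1,0)$ with all large $n_L$.
\end{Theorem}
\begin{proof}
\emph{Step 1: reduction to one variable.} We identify vectors with functions and undo the scaling of the velocity. The pairs $u=(u_1(x_1),0)$, $q=q(x_1)$ are preserved by all the components of the method, because the stencils are translation invariant, $\partial_2q=0$, and $D_\ell$ and $\hat D_\ell$ are multiples of the identity. We write $t=x_1$ and describe such a pair by $x=(\sigma,q)$, where $\sigma=u_1'$ is piecewise constant. We dilate so that $h_L=1$.

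For $z\in\mathbb C\setminus\{0\}$, let $X(z)$ be the space of level $0$ pairs with $x(t+2)=zx(t)$. If $z=\E^{\iota\theta}\ne1$ and $(\theta,0)\in\Theta_{n_L}$, then $X(z)$ is an invariant subspace of $\cE_0$. Up to a positive factor, the form of $\cA$ corresponds to the bilinear form
\[
\mathfrak a(x,\tilde x)=\langle\sigma\tilde\sigma+\sigma\tilde q+q\tilde\sigma\rangle,\qquad x\in X(z),\quad\tilde x\in X(1/z),
\]
where $\langle\cdot\rangle$ is the mean over a period. In these variables $\Pi_\ell$ takes averages over the level $\ell$ velocity cells, and $Wq=\Pi_0q$. The stiffness stencil reduces to $[-1,2,-1]$, while its diagonal in two variables is $8/3$. So $T_\ell$ applies $\frac14[-1,2,-1]$ to $\Pi_\ell\sigma$.

We use the values of $\sigma$ and $q$ as coordinates. Then $\cU_\ell$, $\cV_\ell$ and $\cP_\ell$ are banded, with coefficients which are fixed polynomials in $\omega$, $y_\ell$ and $1/\hat c_\ell$. They therefore act for every complex $z\neq0$.

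Let $q$ be a level $\ell$ pressure, and let $\zeta_i$ be half the jump of $q'$ at the node $t_i$. We claim that, for $j\le\ell+1$,
\begin{equation}\label{eq:beta}
E_jWq=\Pi_0q+\sum_i\zeta_i\sum_{k<j}\beta_k(\cdot-t_i).
\end{equation}
Here $\beta_k$ is even, equals $h_k(1-\epsilon_k)/4$ on $(0,h_k)$ and $h_k\epsilon_k/4$ on $(h_k,2h_k)$, and vanishes beyond, with $\epsilon_k=(1-4^{-k})/12$. By locality it suffices to treat $q=|t|$, since $T_k$ annihilates the averages of affine functions. Suppose the level $k$ averages of $E_kWq$ on $t>0$ are $h_k(\frac12+\epsilon_k,\frac32,\frac52,\dots)$, as is the case for $k=0$. Then $-T_kE_kWq=\beta_k$, and the next averages have the same form with $\epsilon_{k+1}=(\epsilon_k+\frac14)/4$. This proves \eqref{eq:beta}.

As $L\to\infty$, the sum $\sum_{k<L}\beta_k$ converges uniformly to the even function $\beta$ supported in $[-1,1]$ with $\beta=(11-21\cdot2^{-k})/48$ on $(2^{-k},2^{1-k})$, $k\ge1$. Summing geometric series, we find
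\begin{equation}\label{eq:ints}
\int_0^1\beta=\frac1{12},\qquad\int_0^1\Big(\beta-\frac1{12}\Big)^2=\frac7{1152},\qquad\int_0^1\Big(t-\frac12\Big)\beta=-\frac1{48}.
\end{equation}

\emph{Step 2: a complex zero of the coarsest Schur complement.} Let $q_z$ be the level $L$ pressure with $q_z(2k)=z^k$. Define
\[
\phi_L(z)=(-\Pi_LE_LWq_z,\ q_z),\qquad s_L(z)=-\mathfrak a\big(\cI_L\phi_L(z),\cI_L\phi_L(1/z)\big).
\]
Then $\cI_L\phi_L(z)$ is $\mathfrak a$-orthogonal to the level $L$ velocities, and $s_L$ is a multiple of the symbol of $S_L$ at $\theta_2=0$. Both $\phi_L$ and $s_L$ are Laurent polynomials in $z$ whose coefficients are fixed polynomials in $y_L$. For $|z|=1$, $z\ne1$, we have $0<s_L(z)\le1$ by Lemma \ref{lem:stable}. On $X(z)$,
\begin{equation}\label{eq:GL}
\cG_Lx=(\Pi_L(\sigma+q),0)-s_L(z)^{-1}\,\mathfrak a\big(x,\cI_L\phi_L(1/z)\big)\,\cI_L\phi_L(z).
\end{equation}

On $[-1,1]$ we have $q_z=1+\frac14(z-z^{-1})t+\zeta|t|$, with $\zeta=(z+z^{-1}-2)/4$. It follows that $\langle\Pi_Lq_z\,\Pi_Lq_{1/z}\rangle=1+\frac34\zeta$. From \eqref{eq:schur}, \eqref{eq:beta} and \eqref{eq:ints},
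\[
s_\infty(z)=\lim_{L\to\infty}s_L(z)=1+\frac34\zeta+\Big(\frac2{48}-\frac7{1152}\Big)\zeta^2=1+\frac34\zeta+\frac{41}{1152}\zeta^2 .
\]
This quadratic is positive at $\zeta=-1$ and negative at $\zeta=-2$. So it has a simple root $\zeta_*\in(-2,-1)$, which corresponds to a simple zero $z_*\in(-1,0)$ of $s_\infty$. For large $L$, $s_L$ has a zero $z_L\to z_*$ which is a holomorphic function of $y_L$.

\emph{Step 3: reduction to one number.} Put
\[
\cY_i=\cS_0^{\nu_i}\cdots\cS_{L-1}^{\nu_i}\cI_L=(\cU_0\cV_0^{\nu_i}\cP_0)\cdots(\cU_{L-1}\cV_{L-1}^{\nu_i}\cP_{L-1}),\qquad
\tau_L=\mathfrak a\big(\cY_2\phi_L(z_L),\cY_1\phi_L(1/z_L)\big).
\]
Let $\cE(z)$ be the matrix of $\cE_0$ on $X(z)$, given by \eqref{eq:product} and \eqref{eq:GL}, in the coordinates of one period. The operator $\cS_\ell$ couples points at distance $O(h_\ell)$, and $\sum_{\ell<L}h_\ell<1$. Hence $\Phi(z)=z^Ns_L(z)\cE(z)$ is a matrix polynomial, for some $N$ independent of $L$.

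At $z_L$ only the last term of \eqref{eq:GL} contributes. Since the $\cS_\ell$ are symmetric for $\mathfrak a$,
\[
\Phi(z_L)x=z_L^N\,\mathfrak a\big(x,\cY_1\phi_L(1/z_L)\big)\,\cY_2\phi_L(z_L).
\]
Thus $\tr\Phi(z_L)^k=(z_L^N\tau_L)^k$. By the maximum principle,
\[
|z_L^N\tau_L|^k\le\max_{|z|=1}|\tr\Phi(z)^k|\le\dim X(1)\,\max_{|z|=1}\rho(\Phi(z))^k .
\]
Taking $k$th roots and letting $k\to\infty$ gives $\max_{|z|=1}\rho(\Phi(z))\ge|z_L^N\tau_L|$, an instance of the subharmonicity of the spectral radius \cite{Vesentini}. By continuity, $\rho(\cE(z))\ge\frac12|z_L^N\tau_L|$ on an open arc of the unit circle which avoids $1$. As $z_L\to z_*\ne0$, it remains to show that $\tau_L=o(L)$ only for a locally finite set of $\omega$.

\emph{Step 4: a recursion of fixed dimension.} Let $x_k\in\mathbb C^3$ collect the coordinates of $x$ in the $k$th pressure cell of its level. Let $\mathbb B$ be the space of the forms
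\[
\Gamma(x,\tilde x)=\operatorname{mean}_k\sum_{|j|\le N'}\tilde x_k^T\Gamma^{(j)}x_{k+j},\qquad\Gamma^{(j)}\in\mathbb C^{3\times3},
\]
acting on quasi-periodic pairs with reciprocal multipliers. Define
\[
(\bT_\ell\Gamma)(x,\tilde x)=\Gamma(\cU_\ell\cV_\ell^{\nu_2}\cP_\ell x,\ \cU_\ell\cV_\ell^{\nu_1}\cP_\ell\tilde x).
\]
This operation adds a constant to the bandwidth and then halves it, so it maps $\mathbb B$ into itself if $N'$ is large. With $\Gamma_0=\mathfrak a$ and $\Gamma_{\ell+1}=\bT_\ell\Gamma_\ell$, we have $\tau_L=\Gamma_L(\phi_L(z_L),\phi_L(1/z_L))$. By Lemma \ref{lem:stencil} and Steps 1 and 2, we are in the setting of Lemma \ref{lem:cont}. So it suffices to prove that $\tau_L/L$ has a nonzero limit for all small $\omega>0$.

\emph{Step 5: small $\omega$.} Let $\bar\Gamma$ be the restriction of $\Gamma$ to constant pairs $(\sigma,q)\in\mathbb C^2$, and let $\mathbb B_0=\{\Gamma:\bar\Gamma=0\}$. Constant pairs are fixed by $\cU_\ell$ and $\cP_\ell$. Their residual vanishes on compactly supported velocities, and equals $4h_\ell^2\sigma$ on a nodal pressure function in two variables. The corresponding diagonal entry is $h_\ell^2\hat c_\ell$. Hence
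\[
\cV_\ell(\sigma,q)=(\sigma,\ q+4\omega\sigma/\hat c_\ell).
\]
Therefore $\mathbb B_0$ is invariant under $\bT_\ell$ and under the limit $\bT_\infty=\bT_\infty(\omega)$, and
\begin{equation}\label{eq:growth}
\bar\Gamma_L=\bar\Gamma_0+\varkappa_L\,\sigma\tilde\sigma,\qquad\varkappa_L=4\nu\omega\sum_{\ell<L}\hat c_\ell^{-1}.
\end{equation}

Consider first $\omega=0$. By \eqref{eq:beta}, $(\bT_\infty(0)^k\Gamma)(x,\tilde x)$ is $\Gamma$ evaluated on the mesh of width $2^{-k}$ at two pairs which converge uniformly to
\[
x^\infty=(\sigma^\infty,q),\qquad\sigma^\infty=\sigma+\sum_i\zeta_i\beta(\cdot-t_i),
\]
and to the analogous $\tilde x^\infty$. These limits are locally bounded and continuous outside a countable set. By dominated convergence, $(\bT_\infty(0)^k\Gamma)(x,\tilde x)\to\langle\bar\Gamma(x^\infty,\tilde x^\infty)\rangle$. Thus $\bT_\infty(0)$ has spectral radius less than one on $\mathbb B_0$, and $\Gamma^*(x,\tilde x)=\langle\sigma^\infty\tilde\sigma^\infty\rangle$ is a fixed point of $\bT_\infty(0)$ in $\mathbb B$ with $\bar\Gamma^*=\sigma\tilde\sigma$.

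For $\phi_\infty(z)=\lim\phi_L(z)$ we have $\sigma^\infty=-\Pi_Lq_z+\zeta(\beta-\frac1{12})$ on $[-1,1]$. By \eqref{eq:ints} and $s_\infty(z_*)=0$,
\begin{equation}\label{eq:nonzero}
\Gamma^*\big(\phi_\infty(z_*),\phi_\infty(1/z_*)\big)=1+\frac34\zeta_*+\frac7{1152}\zeta_*^2=-\frac{17}{576}\zeta_*^2\ne0 .
\end{equation}

Now let $\omega>0$ be so small that $\bT_\infty(\omega)$ still has spectral radius less than one on $\mathbb B_0$. By \eqref{eq:growth}, $\Gamma_L=\Gamma_0+\varkappa_L\Gamma^*+\Gamma_L'$ with $\Gamma'_L\in\mathbb B_0$, and
\[
\Gamma'_{L+1}=\bT_L\Gamma'_L+\varkappa_L(\bT_L-I)\Gamma^*+O(1),
\]
where all the terms lie in $\mathbb B_0$. Since $\bT_L\to\bT_\infty$ and $\varkappa_L/L\to4\nu\omega/\hat c_\infty$, it follows that
\[
\Gamma'_L/\varkappa_L\to\big((I-\bT_\infty)|_{\mathbb B_0}\big)^{-1}(\bT_\infty-I)\Gamma^*=O(\omega).
\]
Together with \eqref{eq:nonzero}, this gives
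\[
\lim_{L\to\infty}\frac{\tau_L}L=\frac{4\nu\omega}{\hat c_\infty}\Big(-\frac{17}{576}\zeta_*^2+O(\omega)\Big),
\]
which is nonzero for all small $\omega>0$.
\end{proof}

\begin{Remark}
Theorem \ref{thm:V} is asymptotic. It gives no practical estimate of the depth at which divergence starts, and it does not identify the exceptional values of $\omega$, if there are any. It does not contradict the iteration counts in \cite{source}, which concern few levels, other boundary conditions, and different parameters for pre-smoothing and post-smoothing.
\end{Remark}

\section{Conclusions}

We passed from two grids to an arbitrary number of levels in the symbol based theory of \cite{source}. The main tool is formula \eqref{eq:schur}, which reduces the stability of the repeatedly transformed matrices to the convergence of a cycle for the definite block. Under (S1)--(S4), and for the Q1-iso-Q2/Q1 system with no-slip conditions on a square, the W-cycle with sufficiently many Jacobi steps contracts uniformly. The same hypotheses do not guarantee convergence with an arbitrary number of steps, nor the convergence of the V-cycle.

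We did not compute $\nu_0$ for the Stokes system, and it remains open whether one step on every level is enough for its W-cycle. The mixed boundary conditions used in the experiments of \cite{source} are not covered by Proposition \ref{prop:stokes}, since they would require the corresponding regularity estimates.

\end{document}
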